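# LATENT ACTION DISCOVERY THROUGH LOSSY ENCODERS: REDUNDANT DEMONSTRATORS REPLACE THE MARKOV ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lossy encoder leaves a gap in action discovery from video. Each demonstrator's trajectories reveal the hidden state only in coordinates private to that demonstrator. Existing identification results based on demonstrator diversity avoid this gap by assuming that the encoded state is Markov. We show that linear dependence among the policies closes it.

Consider a finite stochastic environment with $k$ hidden commands, identified among models of no greater size. If the encoder merges even two states, $k$ policies fail for almost every environment, however well scattered they are. In contrast, any $k+1$ policies in general position suffice for almost every environment, provided no encoder value covers more than a fraction $1/(16k)$ of the states. The policies may be unknown and may depend on the hidden state. Sufficient scattering then identifies the commands, and merged states that the policies distinguish are recovered individually.

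For state-independent policies and an encoder with $N$ equal cells of more than $k$ states, we determine the required number of demonstrators to within one: it is $k+\lceil (k-1)/(N-1)\rceil$ or one more. Thus $2k$ demonstrators identify an arbitrarily large world model from one bit per frame, and $2k-2$ do not. Under explicit rank conditions, a polynomial-time algorithm computes the model from four-frame clips.

## 1 INTRODUCTION

Latent action models infer a control interface from video that carries no action labels (Schmidt & Jiang, 2024; Bruce et al., 2024). When the dynamics are stochastic, prediction alone cannot separate what an agent chose from what happened to it. Schur (2026) resolves this with several demonstrators whose policies are sufficiently scattered. DivLAM (Anonymous, 2027) applies that principle to the output of a frozen visual encoder.

Both works require the encoded state to be Markov. DivLAM's transfer lemma obtains this property from an injective encoder, and its authors note that they cannot certify injectivity. The assumption fails when a single frame omits a relevant velocity or an occluded object. It also fails when the demonstrator acts on something that the encoder discards.

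Without the Markov property, a new ambiguity appears before the one that scattering addresses. The data show what happens when one demonstrator stays in control. A planner needs to know what happens when it follows one demonstrator and then another, and no trajectory contains such a switch. Each demonstrator's hidden state can be modeled separately, but the models must then be joined.

We show that the small number of commands joins them. If there are more policies than commands, the demonstrators' transition laws are linearly dependent at every true state. We prove that, with enough redundancy, this dependence holds under only one matching of their hidden coordinates.

Our contributions are:

- an identification theorem with $k+1$ demonstrators and a non-Markov encoder;
- upper and lower bounds, one demonstrator apart, on the trade-off between demonstrator count and encoder resolution;
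- an algorithm under explicit rank conditions.

Sections 3–4 describe the results. Appendices A–E give formal statements and complete proofs.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Observed codes and the recovery target

The environment has a set $S$ of $n$ hidden states and $k\ge2$ hidden commands. Command $a$ acts through a row-stochastic matrix $T_a\in\mathbb R^{n\times n}$, which includes any execution noise. On a finite state space, DivLAM's channel $W$ and branches $f_b$ give $T_a[s,s']=\sum_bW[a,b]\,\mathbb 1\{f_b(s)=s'\}$.

An encoder $\phi$ maps $S$ onto $N\ge2$ *codes*. The *cell* of code $z$ is $S_z=\phi^{-1}(z)$. It has size $r_z$ and diagonal indicator matrix $D_z$. Put $r=\max_zr_z$.

Demonstrator $e\in[m]$ starts from a distribution $\mu_e$ and chooses command $a$ at state $s$ with probability $\Pi_s[a,e]$. Its hidden transition matrix is

$$M_e[s,\cdot]=\sum_{a=1}^k\Pi_s[a,e]\,T_a[s,\cdot].\tag{1}$$

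We observe only demonstrator identities and code sequences. The *switching laws* are

$$\mu_eD_{z_0}M_{e_1}D_{z_1}\cdots M_{e_t}D_{z_t}\mathbf 1.\tag{2}$$

They give the probability of $z_0,\dots,z_t$ when demonstrator $e_j$ controls step $j$. They determine the outcome of every controller that chooses among demonstrators using past codes. The data contain only the case $e_1=\dots=e_t=e$.

A *competitor* is a model with at most $n$ states and at most $k$ commands that gives every demonstrator the correct law for the first $2n$ codes. It has its own encoder, dynamics, policies, and initial distributions. We call the true model *identified* if every competitor has the same switching laws. Section 3.5 passes from this target to individual commands. Some bound on the state count is necessary, since a larger model could give each demonstrator a private copy of the state space.

### 2.2 Related work and the role of the Markov assumption

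Schur (2026) identifies commands by factorizing next-observation laws at each observed state, using the minimum-volume theorem of Fu et al. (2018). Lachapelle (2025) assumes that the next observation is a deterministic function of the current input and the action. CRAFT uses policy differences to learn a state representation, but that state is decodable from each observation (Levine et al., 2025). In our setting, the state need not be decodable from any window of codes.

The ambiguity of a single hidden chain is classical (Blackwell & Koopmans, 1957; Gilbert, 1959; Carlyle & Paz, 1971). The idea of reducing it by changing experimental conditions appears in ion-channel kinetics (Kienker, 1989). With recorded actions, spectral methods learn a controlled model up to one change of basis (Boots et al., 2011). Even then, states with identical observation laws cannot in general be separated (Shaw et al., 2026; Zhang et al., 2026). We separate such states without recorded actions, using demonstrators who act on them differently. Off-policy evaluation also allows behavior that depends on hidden state, but it uses action labels (Tennenholtz et al., 2020; Nair & Jiang, 2021).

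The closest question in control theory is whether constant inputs determine the response to switching inputs. Sontag et al. (2009) show that they do not for generic single-output bilinear systems, even when all constant inputs are tested. For the stochastic systems studied here, finitely many fixed, unknown policies suffice.

## 3 ALIGNMENT

### 3.1 Why align demonstrators before separating commands?

Let $\Gamma$ be the group of invertible matrices that are block diagonal over the cells and satisfy $G\mathbf 1=\mathbf 1$. For almost every environment, each competitor has the form

$$M'_e=G_e^{-1}M_eG_e,\qquad \mu'_e=\mu_eG_e,\qquad G_e\in\Gamma.\tag{3}$$

Its switching laws are correct exactly when it is *aligned*, meaning $G_1=\dots=G_m$ (Lemma A.1).

Scattering does not force alignment. Suppose demonstrator $a$ always issues command $a$. Permuting the states inside a cell in $T_2$ and $\mu_2$ alone changes no observation. It does change what command 2 does after command 1.

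More generally, let

$$\kappa=\frac{\sum_zr_z(r_z-1)}{n(n-1)}$$

be the probability that two distinct random states share a code. For any policies of rank $k$, almost every model is unidentified when

$$\frac{m-k}{m-1}<\kappa\tag{4}$$

(Proposition A.1). In particular, $m=k$ fails for every non-injective encoder.

### 3.2 One redundant demonstrator aligns the hidden states

Say that $k+1$ demonstrators are in *general position* if, at every state, any $k$ of their policies are linearly independent. An example is $k$ pure policies together with one policy of full support.

Theorem B.1 states that if some $k+1$ demonstrators are in general position and

$$n\ge16\,k\,r,\tag{5}$$

then almost every environment is identified. This holds for every such encoder and policy family, and for all initial distributions. For equal cells, (5) asks for $\log_2k+4$ bits per frame, whatever the number of states. The constant 16 is the only slack: by (4), $k+1$ demonstrators fail when there are $N<k$ equal cells of size at least $k$.

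The proof compares two dimensions. A misalignment of rank $\nu$ has fewer than $4kr\nu$ parameters. Keeping the number of commands at $k$ under that misalignment imposes at least $n\nu/4$ conditions on the environment.

### 3.3 More demonstrators compensate for fewer bits

Now take the model class with state-independent policies, as in DivLAM, and an encoder with $N\ge2$ equal cells of size $r>k$. Define

$$m_0=k+\left\lceil\frac{k-1}{N-1}\right\rceil.\tag{6}$$

Theorem C.1 shows that identification fails almost everywhere for $k\le m<m_0$ and holds almost everywhere for $m\ge m_0+1$. With $m_0$ demonstrators, only finitely many alignments fit the data. One more generic demonstrator excludes all the false ones.

### 3.4 Linear systems compute the alignment

With more codes, the alignment can be computed directly. Write the relation among $k+1$ demonstrators as $M_{k+1}=\sum_iC_iM_i$, where the $C_i$ are unknown diagonal matrices. In private coordinates, the relation has unknown factors on both sides of each $M_i$. Summing over destination cells removes the right factors, so one linear system gives the left factors. A second linear system then gives the right factors.

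Theorem D.1 turns this into a polynomial-time algorithm on four-frame statistics. It applies to every environment satisfying three rank conditions, which hold generically when $N\ge kr$.

### 3.5 Recovered commands and hidden states

Alignment identifies the row spaces of the matrices $\Pi_s$. These are the inputs needed for minimum-volume factorization. If the policies are sufficiently scattered, the matrices $T_a$ are therefore identified up to command names and one common change of basis. The change of basis affects no prediction about codes.

If states in the same cell have different row spaces, the change of basis is a permutation. The hidden states, the policies, and every transition probability are then recovered (Corollary E.1).

## 4 CONSEQUENCES AND ANALYSIS

### 4.1 Ordered pairs tolerate a lossy encoder, and cyclic policies do not

Let $u_i$ be the pure policy for command $i$. DivLAM compares all policies $\frac23u_i+\frac13u_j$, $i\ne j$, with the cyclic subfamily $j=i+1$. With a Markov encoder, the cyclic family yields a biased channel but correct switching laws.

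The cyclic family has only $k$ distinct policies. By (4), it loses even the switching laws once two states share a code.

Adding the single reversed pair $\frac13u_1+\frac23u_2$ gives general position for $k\ge3$. To see this, write $u_1+2u_2=\sum_ic_i(2u_i+u_{i+1})$, with indices modulo $k$. Then

$$2c_1+c_k=1,\qquad 2c_2+c_1=2,\qquad c_j=-c_{j-1}/2\quad(j\ge3).$$

Setting either $c_1=0$ or $c_2=0$ gives a contradiction, so every $c_i$ is nonzero.

For $k\ge4$, the full ordered-pairs family is also sufficiently scattered (Anonymous, 2027, Proposition A.2). It therefore identifies the command-conditioned model through every encoder satisfying (5), for almost every environment.

### 4.2 The cost of a coarse encoder

Table 1: **Demonstrators required for four commands.** Policies are state-independent with rank four. Cells have any common size $r\ge5$.

| Codes $N$ | Necessary | Sufficient |
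|---|---|---|
| 2 | 7 | 8 |
| 3 | 6 | 7 |
| 4 to 63 | 5 | 6 |
| at least 64 | 5 | 5 |

An injective encoder needs four demonstrators. Reducing the observation to one bit at most doubles that number.

## 5 DISCUSSION

Policy diversity has two separate roles. Linear dependence aligns hidden states, and boundary coverage identifies commands. A policy inside the convex hull of the others adds nothing to scattering, yet it can decide whether the model is identified.

Theorems B.1 and C.1 are population results for finite state spaces. By compactness, they imply that minimum-distance fitting within the stated model class consistently estimates each switching probability. They give no polynomial bound on samples or computation, and the required trajectory length may grow with $n$.

Their exceptional sets have measure zero, but may contain structured cases, including sparse dynamics or policies tuned to the dynamics. Theorem D.1 gives conditions that can be checked for a particular model. We leave open the case $m=m_0$ in general, and the sharp trade-off for policies that depend on the hidden state.

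## 6 CONCLUSION

Demonstrator diversity can identify a stochastic world model without a Markov encoder. One redundant demonstrator is necessary whenever states are merged, and it is generically sufficient at $\log_2k+4$ bits per frame. For state-independent policies, $2k$ demonstrators reduce the requirement to one bit.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The proofs use standard linear algebra, complex analysis, and dimension theory for semialgebraic and constructible sets. The one imported factorization result is stated in Appendix E.

## A PRIVATE COORDINATES AND THE LOWER BOUND

### A.1 What one demonstrator determines

Write $q=n(n-1)$ and $g=\dim\Gamma=\sum_zr_z(r_z-1)$. "Almost every" refers to Lebesgue measure on the relevant product of simplices.

A *word* in $M$ is a product of copies of $M$ and the $D_z$. Its *degree* is the number of copies of $M$. For a word $w$ of degree $j$, the number $\mu w\mathbf 1$ is determined by the law of the first $j+1$ codes.

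Call $(\mu,M)$ *minimal* if the rows $\mu w$ and the columns $w\mathbf 1$ each span an $n$-dimensional space. Call $M$ *simple* if its words span all $n\times n$ matrices. By Burnside's theorem, this means that $M$ and the $D_z$ have no common nonzero proper invariant subspace over $\mathbb C$. A simple $M$ is minimal with every initial distribution.

Part (ii) below is the classical realization theorem (Carlyle & Paz, 1971). We include its proof to fix the normalization.

**Lemma A.1** (Private coordinates)**.**

*(i) For any fixed encoder and policies, and almost every $T$, every $M_e$ is simple.*

*(ii) Suppose every $(\mu_e,M_e)$ is minimal. Then each competitor has $n$ states. After relabeling them, it has encoder $\phi$ and satisfies (3) for unique $G_e\in\Gamma$.*

*(iii) Such a competitor has the correct switching laws if and only if it is aligned.*

*Proof.* (i) The map $T\mapsto M_e$ extends to an affine surjection onto the matrices with unit row sums. A fixed list of $n^2$ words spans when a determinant is nonzero, so one simple example suffices.

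Order the states so that $S_1$ is an interval, and let $M$ be the cyclic shift. Then $M^{-1}$ is a power of $M$, and $D_1(I-MD_1M^{-1})$ projects onto one coordinate. Multiplying it on both sides by powers of $M$ gives all matrix units.

(ii) Fix $e$. The spans of words of bounded degree grow strictly until they stabilize. The row span starts with dimension at least one, and the column span with dimension $N\ge2$. We can therefore form an invertible matrix $A$ from rows $\mu_ew$ of degree at most $n-1$. We can likewise form an invertible $B$ from columns $w\mathbf 1$ of degree at most $n-2$.

Form $A',B'$ from the same words in the competitor. Agreement on $2n$ codes gives

$$A'X'B'=AXB\quad(X\in\{I,M_e,D_z\}),\qquad A'\mathbf 1=A\mathbf 1,\qquad\mu'_eB'=\mu_eB.$$

Thus the competitor has $n$ states, and $A',B'$ are invertible. The matrix $G_e=A^{-1}A'=BB'^{-1}$ satisfies $X'=G_e^{-1}XG_e$, $G_e\mathbf 1=\mathbf 1$, and $\mu'_e=\mu_eG_e$.

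In particular, $D'_z$ and $D_z$ have equal rank. One relabeling makes them equal for all $z$, and then every $G_e$ is block diagonal. Any matrix in $\Gamma$ conjugating $M_e$ to $M'_e$ sends $B'$ to $B$, which proves uniqueness.

(iii) A common $G$ cancels in (2). Conversely, suppose the switching laws agree. With the matrices $A,B$ of demonstrator 1, we have $A'M'_eB'=AM_eB$ for every $e$. Hence $M'_e=G_1^{-1}M_eG_1$, and uniqueness gives $G_e=G_1$. □

### A.2 Too little redundancy prevents identification

**Proposition A.1** (Lower bound)**.** *Fix an encoder and policies with $\operatorname{rank}\Pi_s=k$ at every state. If (4) holds, then almost every $(T,\mu_1,\dots,\mu_m)$ has arbitrarily close competitors with the same encoder and policies but different switching laws.*

*Proof.* At a simple $M$, the $\Gamma$-orbit of $(\mu,M)$ has a tangent space of dimension $g$. Indeed, a block-diagonal $\xi$ commuting with $M$ is scalar, and $\xi\mathbf 1=0$ makes it zero.

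The law of $2n$ codes is constant on this orbit. Its differential with respect to $(\mu,M)$ therefore has rank at most $q+n-1-g$.

The polynomial map from $(T,\mu_1,\dots,\mu_m)$ to all $m$ laws has locally constant rank outside a null set. At such a point with positive entries and simple $M_e$, its fiber is locally a manifold of dimension at least

$$kq+m(n-1)-m(q+n-1-g)=mg-(m-k)q>g.$$

The last inequality is (4).

Because $\operatorname{rank}\Pi_s=k$, the matrices $M_e$ determine $T$. The aligned points of the fiber are thus parametrized by one element of $\Gamma$, so they form a set of dimension at most $g$. Every neighborhood contains unaligned points, and Lemma A.1(iii) applies. □

Repeated policies do not help. A repeated policy can reuse the same $G_e$, which is close to $I$ and so keeps a positive initial distribution positive. Thus $m$ may be taken to count distinct policies.

## B IDENTIFICATION WITH ONE REDUNDANT DEMONSTRATOR

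**Theorem B.1** (One redundant demonstrator)**.** *Fix an encoder with $n\ge16kr$ and any policies for which demonstrators $1,\dots,k+1$ are in general position. For almost every $T$, the model is identified for all initial distributions.*

The proof counts dimensions in an incidence set. This is a standard method for generic uniqueness (for example, Balan et al., 2006). The work lies in obtaining a bound that holds for misalignments of every rank.

### B.1 A misalignment raises the rank in some cell

Let $y_{s,i}\in\mathbb R^n$, for $s\in S$ and $i\in[k]$, range over row vectors with sum one. Fix nonzero vectors $c(s)\in\mathbb R^k$. Call $H=(H_1,\dots,H_k)\in\Gamma^k$ *admissible* if either every $c_i(s)$ is nonzero or $H_1=\dots=H_k$.

**Lemma B.1** (Rank rigidity)**.** *Let $n\ge16kr$. For almost every $y$, the only admissible $H$ satisfying*

$$\dim\operatorname{span}\Big\{y_{s,1}H_1,\ \dots,\ y_{s,k}H_k,\ \sum_ic_i(s)y_{s,i}\ :\ s\in S_z\Big\}\le kr_z\tag{7}$$

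*for every $z$ is $H=(I,\dots,I)$.*

*Proof.* If $r=1$, then $\Gamma$ is trivial, so assume $r\ge2$. All sets below are semialgebraic.

We use one elementary bound. Suppose $p$ vectors range independently over affine spaces of dimension at least $d$, and $t\le\min(p,d)$. Then

$$\operatorname{codim}\{\text{their rank is at most }t\}\ge(p-t)(d-t).\tag{8}$$

To see this, choose $t$ of the vectors that span the rest. Each remaining vector is confined to a space of dimension at most $t$.

*Step 1: the rank of a misalignment.* Let $U$ be the space of row vectors with sum zero, so that $UH_i=U$. Define

$$\nu(H)=\min_{\lambda\in\mathbb R^k}\dim\sum_iU(H_i-\lambda_iI)\ \le\ n-1.$$

If $\nu(H)=0$, all rows of $H_i-\lambda_iI$ are equal. This matrix is block diagonal with at least two blocks, so it vanishes. Then $H_i\mathbf 1=\mathbf 1$ gives $H_i=I$.

If $\nu(H)=\nu\ge1$, then for a minimizing $\lambda$ each $H_i-\lambda_iI$ has rank at most $\nu+1$. An $r_z\times r_z$ block of rank $\rho$ has $\rho(2r_z-\rho)\le(2r-1)\rho$ parameters. Therefore

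$$\dim\{H:\nu(H)=\nu\}\le k\big[1+(2r-1)(\nu+1)\big]<4kr\nu.\tag{9}$$

Fix an admissible $H$ with $\nu(H)=\nu\ge1$. For $b\in\mathbb R^k$, put

$$w_{s,b}=\sum_iy_{s,i}\big(c_i(s)I-b_iH_i\big).$$

This is an affine function of $(y_{s,i})_i$, and we claim that its rank is at least $\nu$. If $b_i=0\ne c_i(s)$ for some $i$, the image of its linear part is $U$. Otherwise, put $\lambda_i=c_i(s)/b_i$ wherever $c_i(s)\ne0$. If all $c_i(s)$ are nonzero, the claim follows from the definition of $\nu$. If all $H_i$ are equal, take one of these values for every coordinate of $\lambda$ and apply the same definition.

Steps 2 and 3 show that, for each $z$, condition (7) has codimension at least $r_z\nu/4$ in the variables $(y_{s,i})_{s\in S_z}$.

*Step 2: the case $\nu\ge2kr$.* List the vectors in (7) state by state, with the mixed vector $\sum_ic_i(s)y_{s,i}$ last within each state. Under (7), at least $r_z$ of them are *dependent*, meaning that they lie in the span of earlier vectors. All these spans have dimension at most $kr$.

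Fix the set of dependent positions, for which there are finitely many choices. Consider a state $s$, holding the earlier states fixed.

- Suppose $d\ge1$ of its first $k$ vectors are dependent. Each ranges freely over an affine space of dimension $n-1$. The codimension is at least $d(n-1-kr)\ge d\nu/2\ge(d+1)\nu/4$.
- Suppose only its mixed vector is dependent. Then $w_{s,b}$ lies in the span from earlier states for some $b\in\mathbb R^k$. The codimension is at least $\nu-kr-k\ge\nu/4$, since $k\le kr/2$.

In both cases, each dependent vector contributes at least $\nu/4$. Summing over states gives $r_z\nu/4$.

*Step 3: the case $1\le\nu<2kr$.* Choose a minimizing $\lambda$. No $\lambda_i$ is zero, since that would give $\nu=n-1$. The space of column vectors

$$E=\bigcap_i\ker(H_i-\lambda_iI)$$

has dimension at least $n-\nu-k$.

Let $w_s=w_{s,b}$ with $b_i=c_i(s)/\lambda_i$. Each $w_s$ lies in the span in (7) and vanishes on $E$. On $E$, the row $y_{s,i}H_i$ equals $\lambda_iy_{s,i}$. If $t$ is the rank of $(w_s)_{s\in S_z}$, then (7) implies

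$$\operatorname{rank}\,(y_{s,i}|_E)_{s\in S_z,\,i\in[k]}\le kr_z-t.\tag{10}$$

Put $h=\min(r_z,\nu)$ and consider each possible value of $t$.

- If $t\le h/2$, apply (8) to the $w_s$. The codimension is at least $(r_z-t)(\nu-t)\ge r_z\nu/4$.
- If $t>h/2$, apply (8) to (10). Each restricted row ranges over an affine space of dimension at least $n-\nu-k-1\ge n-3kr$. The codimension is at least $t(n-4kr)\ge6krh\ge r_z\nu$.

*Step 4: conclusion.* Different cells involve disjoint variables. For fixed $H$, the conditions (7) together have codimension at least $n\nu/4\ge4kr\nu$. By (9), their union over all admissible $H$ with $\nu(H)=\nu$ has positive codimension. There are finitely many values of $\nu$. □

### B.2 From rank rigidity to alignment

*Proof of Theorem B.1.* Put $y_{s,i}=M_i[s,\cdot]$ for $i\le k$. By general position, $T\mapsto y$ is an affine change of coordinates. For each $f>k$ there are coefficients, depending only on the policies, such that

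$$\Pi_s[\cdot,f]=\sum_{i\le k}c_{f,i}(s)\,\Pi_s[\cdot,i],\qquad\sum_ic_{f,i}(s)=1.\tag{11}$$

All $c_{k+1,i}(s)$ are nonzero. Exclude the null set of Lemma A.1(i), and the null set of Lemma B.1 for each $c=c_f$.

A competitor satisfies (3). It has at most $k$ commands, so the rows of all the $M'_e$ indexed by $S_z$ span at most $kr_z$ dimensions. Since $G_e$ is block diagonal, $M'_e[S_z,\cdot]$ has the same row space as $M_e[S_z,\cdot]G_e$.

Take the demonstrators $1,\dots,k,f$ and multiply these rows on the right by $G_f^{-1}$. This gives (7) with $c=c_f$ and $H_i=G_iG_f^{-1}$.

For $f=k+1$, the tuple $H$ is admissible, so $G_1=\dots=G_{k+1}$. For every later $f$, the $H_i$ are now equal to one another. The tuple is again admissible, so $G_f=G_1$. □

The argument places no rank or scattering condition on the competitor's policies.

## C DEMONSTRATOR COUNT AND ENCODER RESOLUTION

In this appendix, the true and competing policies are state-independent. The true encoder has $N\ge2$ cells of common size $r>k$, and $m_0$ is given by (6). Equivalently, $m_0$ is the least $m$ with $N(m-k)\ge m-1$.

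**Theorem C.1** (The trade-off, to within one demonstrator)**.**

*(i) If $k\le m<m_0$, then for any policies of rank $k$, almost every $(T,\mu_1,\dots,\mu_m)$ is unidentified.*

*(ii) If $m\ge m_0+1$, then for almost every choice of $T$ and of the first $m_0+1$ policies, the model is identified. The remaining policies and all initial distributions are arbitrary.*

We work over $\mathbb C$, including in $\Gamma$, and "conjugate" means conjugate under $\Gamma$. A property is *generic* if it holds on a dense Zariski-open set. Put $\mathcal A=\{M:M\mathbf 1=\mathbf 1\}$. A *plane* is a $(k-1)$-dimensional affine subspace of $\mathcal A$. By (1), the matrices $M_e$ of any model in this class lie in one plane.

### C.1 Pointwise conjugacy of planes is uniform

Call a plane $\Lambda$ *good* if every nonzero matrix in its linear span is simple and no two distinct points of $\Lambda$ are conjugate.

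**Lemma C.1.** *The plane through $k$ generic points of $\mathcal A$ is good.*

*Proof.* Work in the linear space $\widehat{\mathcal A}=\{M:M\mathbf 1\in\mathbb C\mathbf 1\}$. A matrix that is not simple preserves some $E=\bigoplus_zE_z$, where $E_z\subseteq\mathbb C^{S_z}$ has dimension $d_z$ and $0<d=\sum_zd_z<n$.

- If $\mathbf 1\notin E$, preserving $E$ imposes $d(n-d)$ linear conditions. Such subspaces have $\sum_zd_z(r-d_z)\le d(n-d)/N$ parameters.
- If $\mathbf 1\in E$, it imposes $(d-1)(n-d)$ conditions. Such subspaces have $\sum_z(d_z-1)(r-d_z)\le(d-N)(n-d)/N$ parameters.

Both inequalities follow from concavity. In either case, the matrices concerned form a cone of codimension at least

$$d(n-d)(1-1/N)\ge(n-1)/2>k.$$

A generic $k$-dimensional subspace of $\widehat{\mathcal A}$ meets these cones only at zero. Such a subspace is spanned by $k$ generic points of $\mathcal A$.

Conjugate pairs have codimension at least $q-g=n(n-r)>2(k-1)$ in $\mathcal A^2$. For two fixed distinct vectors of affine coefficients, the map from the $k$ spanning points to the two corresponding combinations is an affine surjection onto $\mathcal A^2$. The two coefficient vectors have only $2(k-1)$ parameters. A generic plane therefore contains no distinct conjugate points. □

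**Lemma C.2.** *Let $\Lambda$ and $\Lambda'$ be good. If a Zariski-dense set of points of $\Lambda$ have a conjugate in $\Lambda'$, then $\Lambda'=G^{-1}\Lambda G$ for one $G\in\Gamma$.*

*Proof.* The conjugate $\psi(x)\in\Lambda'$ of $x$ is unique when it exists. The graph of $\psi$ is constructible and projects injectively and dominantly to $\Lambda$. In characteristic zero, $\psi$ is therefore rational on a dense open set.

We first show that $\psi$ is affine. A nonzero $x'\in\operatorname{span}\Lambda'$ is simple, so $\operatorname{tr}(x'w)\ne0$ for some word $w$ in $x'$. By homogeneity and compactness of the unit sphere, there are finitely many words of positive degree and a constant $K$ such that

$$\|x'\|\le K\max_w|\operatorname{tr}w(x')|^{1/\deg w}\qquad(x'\in\operatorname{span}\Lambda').$$

Conjugation preserves traces of words, so $\|\psi(x)\|\le K'\|x\|$. By Riemann's extension theorem and Liouville's theorem, $\psi$ extends to an affine map on $\Lambda$.

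Since $0\notin\Lambda$, this map extends linearly to $\operatorname{span}\Lambda$. Density and homogeneity give $\operatorname{tr}w(\psi(x))=\operatorname{tr}w(x)$ for every word and every $x$ in that span.

Let $x\ne0$. Some trace of positive degree is nonzero, so $\psi(x)\ne0$. Thus $x$ and $\psi(x)$, together with the $D_z$, define irreducible representations with equal traces. Such representations are isomorphic. By Schur's lemma, the block-diagonal solutions of

$$xG=G\psi(x)$$

form a line spanned by an invertible matrix $G(x)$.

This linear system has constant rank, so $G(x)$ can be chosen holomorphically near each $x$. The operator $X\mapsto G(x)^{-1}XG(x)$ depends neither on this choice nor on the scale of $x$. Its entries are holomorphic functions on the compact connected manifold $\mathbb P(\operatorname{span}\Lambda)$, so they are constant.

Hence one $G$ works for all $x$. Evaluating at a point of the original dense set shows that $G$ can be scaled into $\Gamma$. □

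### C.2 Infinitesimal rigidity at the counting threshold

In this subsection, $m=m_0$. Let $Y\subseteq\mathcal A^m$ be the irreducible variety of tuples that lie in a plane. Where $M_1,\dots,M_k$ are independent, $Y$ has coordinates $(M_1,\dots,M_k,c)$, with $M_f=\sum_{i\le k}c_{f,i}M_i$ for $f>k$.

Consider the linear system

$$[M_f,\xi_f]-\sum_{i\le k}c_{f,i}[M_i,\xi_i]=\sum_{i\le k}\gamma_{f,i}M_i\qquad(f>k).\tag{12}$$

The unknowns are scalars $\gamma_{f,i}$ and block-diagonal matrices $\xi_e$ with $\xi_e\mathbf 1=0$ and $\xi_1=0$. An infinitesimal conjugation that is tangent to $Y$ satisfies (12). Call the tuple *rigid* if $M_1,\dots,M_k$ are independent and (12) has only the zero solution.

**Lemma C.3.** *A generic tuple in $Y$ is rigid.*

*Proof.* Rigidity is Zariski-open, so one example suffices.

*Sequences.* Regard each matrix entry as a sequence indexed by $e\in[m]$, with pointwise multiplication. Let $\chi_a(e)=\omega^{ae}$, where $\omega$ is a primitive $m$th root of unity. Put $\mathcal C=\operatorname{span}(\chi_0,\dots,\chi_{k-1})$.

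A sequence in $\mathcal C$ is determined by its first $k$ values. Let $c_{f,i}$ be the coefficients of this rule. Define

$$\sigma(x)=\Big(x(f)-\sum_ic_{f,i}x(i)\Big)_{f>k},\qquad\theta(x)=\Big(\sum_i\gamma_{f,i}x(i)\Big)_{f>k}.$$

Then $\ker\sigma=\mathcal C$. In any fixed basis, (12) says that $\sigma$ of each entry of $[M,\xi]$ equals $\theta$ of the corresponding entry of $M$.

For $z\in[N]$, let $a_z=\min\{(z-1)(m-k),\,k-1\}$ and $\eta_z=\chi_{a_z}$. We have $x\eta_z\in\mathcal C$ exactly when the Fourier coefficients of $x$ vanish on

$$I_z=\{k-a_z,\dots,m-1-a_z\}.$$

Since $(N-1)(m-k)\ge k-1$, these intervals cover $\{1,\dots,m-1\}$.

*The example.* In each cell, choose a basis whose first vector is the all-ones vector. Group the coordinates by basis index. Each matrix then has blocks of size $N\times N$, indexed by $i,j\in[r]$. The blocks $\xi^{ij}$ are diagonal, and $\xi^{i1}=0$.

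Let the only nonzero blocks of $M$ be

$$M^{11}=t^1=I,\qquad M^{jj}=t^j,\qquad M^{j1}=b^j\qquad(j\ge2).$$

Their entries lie in $\mathcal C$, and each $b^j$ has zero row sums. Thus $M_e\mathbf 1=\mathbf 1$.

We choose the blocks to satisfy three conditions. In each, $X=\operatorname{diag}(x_z)$ is a diagonal matrix of sequences with $x_z(1)=0$.

1. For $j\ge2$ and $i\ne j$: if $t^iX-Xt^j$ has entries in $\mathcal C$, then $X=0$.
2. The diagonal entries of $t^2,\dots,t^r$ span $\mathcal C$.
3. For $j\ge2$: if $Xb^j$ and $t^jX-Xt^j$ have entries in $\mathcal C$, then $X=0$.

Each instance of these conditions is Zariski-open in the linear space of choices. It is enough to satisfy each one separately. Let $\tau[z,z']=\eta_{z'}$.

For condition 1, suppose $X\tau$ has entries in $\mathcal C$. Then each $x_z$ has vanishing Fourier coefficients on every $I_{z'}$, so it is constant and hence zero. Injectivity survives small perturbations. For any fixed $t^i$, we can therefore take $t^j=\lambda\tau$ with $\lambda$ large.

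Condition 2 can be met because $N(r-1)\ge k$.

For condition 3, take $t^j=\tau$ and $b^j[z,z']=\eta_{z'}$ for $z'\ne z$. The zero row sums determine the diagonal of $b^j$. The first hypothesis makes the coefficients of $x_z$ vanish on $I_{z'}$ for all $z'\ne z$. The second makes those of $x_{z'}-x_z$ vanish on $I_{z'}$. Hence those of $x_{z'}$ also vanish on $I_{z'}$, and $X=0$.

*Solving (12).* For $j\ge2$, the $(i,j)$ block of $[M,\xi]$ is

$$t^i\xi^{ij}-\xi^{ij}t^j+b^i\xi^{1j},\qquad\text{with }b^1=0.$$

When $i\ne j$, the corresponding block of $M$ is zero, so this block has entries in $\mathcal C$. Condition 1 gives first $\xi^{1j}=0$, and then $\xi^{ij}=0$ for all $i\ne j$.

The $(j,j)$ block is now $[t^j,\xi^{jj}]$, whose diagonal is zero. By condition 2, $\theta$ vanishes on $\mathcal C$, so $\gamma=0$. All entries of $[M,\xi]$ therefore lie in $\mathcal C$.

The $(j,1)$ block is $-\xi^{jj}b^j$, and condition 3 gives $\xi^{jj}=0$. Finally, condition 2 makes $M_1,\dots,M_k$ independent. □

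### C.3 From finitely many alignments to one

The last step uses a generic experiment to eliminate the remaining candidates. This is a standard device in identifiability theory (compare Sontag, 2002).

*Proof of Theorem C.1.* (i) Here $\kappa=(r-1)/(Nr-1)$, and (4) becomes

$$r\big[(m-1)-N(m-k)\big]>k-1.$$

The bracket is at least one when $m<m_0$. Proposition A.1 applies.

(ii) Let $\Omega\subseteq Y$ consist of the rigid $m_0$-tuples whose plane is good. This set is constructible and invariant under common conjugation. By Lemmas C.1 and C.3, its complement $Z=Y\setminus\Omega$ has $\dim Z<\dim Y$.

On rigid tuples, define

$$\alpha(M,G_2,\dots,G_{m_0})=(M_1,\ G_2^{-1}M_2G_2,\ \dots,\ G_{m_0}^{-1}M_{m_0}G_{m_0}).$$

A vector in the kernel of its differential gives a solution of (12). The differential is therefore injective, and $\alpha$ has finite fibers.

Let $\widetilde Z$ be the set obtained by conjugating the entries of tuples in $Z$ separately. Since $Z$ is invariant under common conjugation,

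$$\dim\widetilde Z\le\dim Z+(m_0-1)g.$$

The map $\alpha$ sends $(\Omega\cap\widetilde Z)\times\Gamma^{m_0-1}$ into $\widetilde Z$ with finite fibers. Hence $\dim(\Omega\cap\widetilde Z)\le\dim Z$, and a generic tuple lies in $\Omega\setminus\widetilde Z$.

Fix such a tuple $M$, with plane $\Lambda$. Call $M'\in Y$ a *partner* if $M'_1=M_1$ and each $M'_e$ is conjugate to $M_e$. Every partner lies in $\Omega$, because $M\notin\widetilde Z$. Every partner thus occurs in the finite fiber $\alpha^{-1}(M)$.

Let $M'\ne M$ be a partner with plane $\Lambda'$. Suppose a Zariski-dense set of points of $\Lambda$ had conjugates in $\Lambda'$. Lemma C.2 would give $\Lambda'=G^{-1}\Lambda G$. Goodness of $\Lambda'$ would then give $M'_e=G^{-1}M_eG$ for every $e$. Since $M'_1=M_1$ is simple, $G=I$, which is a contradiction.

There is therefore a proper subvariety of $\Lambda$ outside which no point has a conjugate in the plane of any partner $M'\ne M$. Choose $M_{m_0+1}$ outside it.

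The parametrization of $Y$ by dynamics and policies is dominant. A proper complex subvariety of an affine parameter space has a null set of real points. By Fubini's theorem, the choices above exclude only a null set of real parameters.

Now take any competitor. Every point of $\Lambda$ is simple, so (3) holds. After a common conjugation, assume $G_1=I$. The first $m_0$ competing matrices form a partner, and its plane contains every $M'_e$. The choice of $M_{m_0+1}$ forces this partner to be $M$.

For every $e$, the matrices $M'_e$ and $M_e$ are then conjugate points of the good plane $\Lambda$. They are equal, so $G_e=I$. □

## D COMPUTING THE ALIGNMENT FROM FOUR FRAMES

Policies may again depend on the hidden state. Assume $m\ge k+1$ and that the first $k$ policies are independent at every state. Let $C_{f,i}=\operatorname{diag}(c_{f,i}(s))$, with the coefficients of (11). Then

$$M_f=\sum_iC_{f,i}M_i,\qquad\sum_iC_{f,i}=I.$$

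Let $\Phi$ be the $n\times N$ indicator matrix of the encoder. Every $G\in\Gamma$ satisfies $G\Phi=\Phi$.

We require three conditions for every code $z$.

- **(P)** For each $e$, the matrix $A_{e,z}[u,s]=\Pr_e(z_0=u,\,s_1=s)$, with $s\in S_z$, has rank $r_z$.
- **(F)** The $kr_z$ rows $(T_a\Phi)[s,\cdot]$, for $s\in S_z$ and $a\in[k]$, are independent.
- **(B)** The $kr_z$ columns $(C_{k+1,i}M_i)[\cdot,s]$, for $s\in S_z$ and $i\in[k]$, are independent.

Suppose $N\ge kr$, the first $k+1$ demonstrators are in general position, and each $\mu_e$ gives every code positive probability. Then the three conditions hold for almost every $T$. The matrices in (P) and (B) have unconstrained entries on the affine hull of the parameters, and the rows in (F) are constrained only by their sums.

**Theorem D.1** (Efficient alignment)**.** *Under (P), (F), and (B), the model is identified. From the laws of four consecutive codes, one can compute the cell sizes and all $G^{-1}M_eG$, for one common $G\in\Gamma$, in a number of arithmetic operations polynomial in $n$ and $m$.*

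*Proof.* The first step is the usual spectral realization (Hsu et al., 2012). Write $X^+$ for the pseudoinverse.

*Step 1: realize each demonstrator.* Put $F_{e,z}=(M_e\Phi)[S_z,\cdot]$, which has rank $r_z$ by (F). The observed tables factor as

$$\big[{\Pr}_e(u,z,v)\big]_{u,v}=A_{e,z}F_{e,z},\qquad\big[{\Pr}_e(u,z,z',v)\big]_{u,v}=A_{e,z}M_e[S_z,S_{z'}]F_{e,z'}.$$

The first table has rank $r_z$. Select $r_z$ independent rows and normalize each to sum to one. This gives $\widehat F_{e,z}=G_{e,z}^{-1}F_{e,z}$ for some invertible $G_{e,z}$ that fixes $\mathbf 1$.

Multiplying the first table on the right by $\widehat F_{e,z}^+$ gives $\widehat A_{e,z}=A_{e,z}G_{e,z}$. Multiply the second table by $\widehat A_{e,z}^+$ on the left and $\widehat F_{e,z'}^+$ on the right. The results are the blocks of $\widehat M_e=G_e^{-1}M_eG_e$, with $G_e\in\Gamma$. Put $G=G_{k+1}$.

*Step 2: find the left factors.* Solve

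$$\widehat M_{k+1}\Phi=\sum_{i\le k}L_i\widehat M_i\Phi$$

for block-diagonal $L_i$. The solution is $L_i=G^{-1}C_{k+1,i}G_i$, and it is unique by (F).

*Step 3: find the right factors.* Solve

$$\widehat M_{k+1}=\sum_{i\le k}L_i\widehat M_iX_i$$

for block-diagonal $X_i$. Since $L_i\widehat M_i=G^{-1}C_{k+1,i}M_iG_i$, the solution is $X_i=G_i^{-1}G$. It is unique by (B). Replace $\widehat M_i$ by $X_i^{-1}\widehat M_iX_i=G^{-1}M_iG$.

*Step 4: add the other demonstrators.* For $f>k+1$, solve $\widehat M_f\Phi=\sum_iL_i\widehat M_i\Phi$. The unique block-diagonal solution is $L_i=G_f^{-1}C_{f,i}G$. Hence $X_f=\sum_iL_i=G_f^{-1}G$, and conjugating $\widehat M_f$ by $X_f$ aligns it.

*Identification.* Conditions (P) and (F) imply minimality, so a competitor satisfies (3). By (F), its first $k$ demonstrators have independent transition rows at each state. It has at most $k$ commands, so $M'_f=\sum_iC'_{f,i}M'_i$ for diagonal matrices summing to $I$.

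Apply Steps 2–4 with $\widehat M_e=M'_e$. The systems are solved by these diagonal matrices and by $X_e=I$. Uniqueness gives $G_e=G$ for every $e$. □

**Sampling error.** Fix the cell sizes and the selected rows, and solve each system by least squares. The output is then a smooth function of the tables near their true values. With $\ell$ independent clips per demonstrator, its error is $O_P(\ell^{-1/2})$. The constant depends on the model.

**Recovering the policy relations.** Repeating Step 2 for each $f>k$ after alignment gives the commuting matrices $G^{-1}C_{f,i}G$. Their joint eigenvalues within each cell are the arrays $(c_{f,i}(s))_{f,i}$, which specify the row spaces of the $\Pi_s$. If these arrays are distinct within cells, the joint eigenvectors are the columns of $G^{-1}$ up to order and scale. The equation $G^{-1}\mathbf 1=\mathbf 1$ fixes the scales.

## E FROM ALIGNMENT TO COMMANDS AND STATES

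A column-stochastic matrix $\Pi$ with column cone $\mathcal K$ is *sufficiently scattered* if two conditions hold:

- $\mathcal K$ contains $\{x:\mathbf 1^\top x\ge\sqrt{k-1}\,\|x\|_2\}$;
- the only vectors $y$ in the dual cone of $\mathcal K$ with $\mathbf 1^\top y=\|y\|_2$ are nonnegative multiples of coordinate vectors.

We use the following result of Fu et al. (2018), in the normalization of Anonymous (2027, proof of Theorem A.1). If $\Pi$ is sufficiently scattered, $A$ is square, and $A\Pi$ is column-stochastic, then $|\det A|\le1$, with equality only when $A$ is a permutation matrix.

Thus a sufficiently scattered $\Pi$ is determined by its row space, up to row order. It maximizes $\det(\Pi\Pi^\top)$ among column-stochastic matrices with that row space. To fix command names, order the rows of every policy matrix lexicographically.

**Corollary E.1** (Commands and hidden states)**.** *Take a model in the setting of Theorem B.1 or C.1(ii), outside a null set, or any model satisfying the hypotheses of Theorem D.1. Let $G$ be the common change of basis of a competitor.*

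*(i) If both models have sufficiently scattered policies at every state, then $T'_a=G^{-1}T_aG$ for every command. The two models therefore agree under every controller that chooses commands from past codes and commands.*

*(ii) If distinct states in each cell have policy matrices with distinct row spaces, then $G$ is a permutation matrix.*

*Proof.* Put $K=G^{-1}$. Let $\mathcal R_s$ and $\mathcal R'_{s'}$ be the row spaces of $\Pi_s$ and $\Pi'_{s'}$. We first show that

$$K[s',s]\ne0\quad\Longrightarrow\quad\mathcal R_s=\mathcal R'_{s'}.\tag{13}$$

In the settings of Theorems B.1 and D.1, the $kr_z$ rows $T_a[s,\cdot]$ with $s\in S_z$ are independent. This holds almost everywhere in the first setting and by (F) in the second.

As $x$ ranges over $\mathbb R^n$, the sequences $((M_ex)[s])_e$ therefore range independently over the spaces $\mathcal R_s$, for $s\in S_z$. For $s'\in S_z$, the sequence

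$$\big((M'_eKx)[s']\big)_e=\sum_{s\in S_z}K[s',s]\,\big((M_ex)[s]\big)_e$$

lies in $\mathcal R'_{s'}$. Hence $K[s',s]\ne0$ implies $\mathcal R_s\subseteq\mathcal R'_{s'}$. Equality follows because $\dim\mathcal R_s=k$.

In the setting of Theorem C.1, the entry sequences of $(M_e)_e$ span the true row space. Common conjugation preserves their span, so the competing row space is the same. This proves (13) in all three settings.

(i) By (13) and scattering, $K[s',s]\ne0$ implies $\Pi_s=\Pi'_{s'}$. Therefore

$$\sum_a\Pi'_{s'}[a,e]\,T'_a[s',\cdot]=(KM_eG)[s',\cdot]=\sum_a\Pi'_{s'}[a,e]\,(KT_aG)[s',\cdot].$$

Since $\Pi'_{s'}$ has rank $k$, we obtain $T'_a=KT_aG$. The matrix $G$ cancels from the probability of any code sequence under any command sequence.

(ii) By (13), each row of the invertible block-diagonal matrix $K$ has exactly one nonzero entry. Since $K\mathbf 1=\mathbf 1$, that entry is one. □

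Both parts apply, for example, to $k$ pure demonstrators and one full-support demonstrator whose policy differs between any two states that share a code. Under (5), their action-free code sequences determine almost every hidden environment up to the names of its states and commands, among models of no greater size with sufficiently scattered policies.
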